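# The Price of Tractable Optimism: Tight Regret Bounds for Noise Augmented UCRL

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimistic model-based reinforcement learning becomes tractable when the confidence set of transition models is replaced by a finite ensemble of noisy copies of the empirical model. For Gaussian noise, Pacchiano et al. (2021) give this method, Noise Augmented UCRL, a regret bound of $\tilde O(S^{3/2}H\sqrt{AT})$. The minimax rate is $\sqrt{HSAT}$. We determine how much of this gap can be closed by tuning the dynamics noise, once $T$ is polynomially large. With identically distributed members, the best regret over all covariances, non-increasing count-based schedules and ensemble sizes up to $T$ is $\tilde\Theta(S^{3/4}\sqrt{HAT})$. If the $M$ members may have any centered jointly Gaussian law, and $M$ is at least logarithmic, it is $\tilde\Theta\big((1+S/M)^{1/4}\sqrt{HSAT}\big)$. Minimax regret therefore requires about one model per state. We also show that the original rate is tight for the original noise level.

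## 1 Introduction

An optimistic agent plans in the most favorable model that is consistent with its data. In UCRL2 (Jaksch et al., 2010) this means optimizing over a continuum of transition kernels, which has no simple counterpart in deep reinforcement learning (RL). Pacchiano et al. (2021) proposed Noise Augmented RL (NARL) as a substitute. Its UCRL variant adds $M$ Gaussian vectors to each empirical transition vector, scales them according to the visit count, and backs up the best of the resulting models.

The authors point out that their bound is suboptimal in the number of states $S$ and the horizon $H$. They compare one factor of $\sqrt S$ to the extra $\sqrt d$ of linear Thompson sampling. The loss could come from the analysis, from the noise level, or from the use of a small ensemble. We separate these causes through two contributions.

**A lower bound for every Gaussian ensemble.** We attach to each ensemble a number $\kappa\ge\sqrt{S/M}$, its *distortion*. It measures how much more strongly the ensemble responds to a value function spread over many states than to one concentrated on a few. No non-increasing schedule gives regret below $\sqrt\kappa$ times the minimax rate, up to logarithms. Identically distributed members always have $\kappa=\sqrt S$, so adding more of them does not help.

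**Ensembles that attain the bound.** We match the lower bound by letting each member perturb one block of states, with noise that decays like $1/n$ in the visit count. With a single block this is the isotropic ensemble of NARL, and it improves the earlier bound by a factor of $S^{3/4}\sqrt H$.

Section 2 covers the setting and earlier work. Section 3 defines the algorithms and states the results, and Section 4 presents the lemmas behind the lower bound. Section 5 lists what remains open. All proofs are in the appendix.

## 2 Background and Related Work

We consider a stationary Markov decision process (MDP) with $S\ge3$ states, $A\ge2$ actions, horizon $H\ge2$, kernel $P$ and initial distribution $P_0$. Rewards lie in $[0,1]$ and have means $r(s,a)$. There are $K$ episodes with steps $h=0,\dots,H-1$. We set
$$T=KH,\qquad L=\log(10S^2AT^2).$$
Before episode $k$ the learner has visit counts $N_k(s,a)$ and empirical estimates $\hat r_k,\hat P_k$. It chooses a policy $\pi_k$, and the initial state is then drawn.

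We write $V^h_\pi$ and $V^h_*$ for the value vectors of $\pi$ and of an optimal policy, and $\tilde V_k^h$ for the learner's estimate. The Optimism Decomposition of Pacchiano et al. splits the regret as
$$R(T)=\underbrace{\sum_{k}\langle P_0,V^0_*-\tilde V^0_k\rangle}_{\text{Optimism}}+\underbrace{\sum_{k}\langle P_0,\tilde V^0_k-V^0_{\pi_k}\rangle}_{\text{Estimation Error}}.$$
Let $\mathcal R$ be the supremum of $\mathbb E R(T)$ over MDPs of the given size. A bound that holds with probability $1-1/K$ also bounds $\mathcal R$ up to an additive $H$, so our lower bounds limit such guarantees too. The letters $c,C$ denote positive absolute constants, and tildes in asymptotic notation hide powers of $L$.

| Ensemble | Schedule | Regret |
|---|---|---|
| Isotropic | That of Pacchiano et al. | $\tilde\Theta(S^{3/2}H\sqrt{AT})$ |
| Best identically distributed | Best of order $n^{-1/2}$ | $\tilde\Theta(SH\sqrt{AT})$ |
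| Best identically distributed | Best non-increasing | $\tilde\Theta(S^{3/4}\sqrt{HAT})$ |
| Best with at most $M$ members | Best of order $n^{-1/2}$ | $\tilde\Theta((1+S/M)^{1/2}H\sqrt{SAT})$ |
| Best with at most $M$ members | Best non-increasing | $\tilde\Theta((1+S/M)^{1/4}\sqrt{HSAT})$ |

*Table 1: Rates proved here for Gaussian dynamics noise, under the conditions of Section 3.*

For large $T$ the minimax rate is $\tilde\Theta(\sqrt{HSAT})$ (Jaksch et al., 2010; Azar et al., 2017; Domingues et al., 2021). We know of no earlier lower bound for Noise Augmented UCRL above this rate, and no earlier improvement of its upper bound.

Other ensembles can be both small and efficient. Building on Agrawal and Jia (2017), Tiapkin et al. (2022) reach the minimax rate of stage-dependent MDPs with logarithmically many Dirichlet samples. Cassel and Rosenberg (2026) do so by splitting the data. In these methods the observed next states shape the perturbation, whereas Gaussian NARL uses only their number. Russo (2019) and Xiong et al. (2022) add scalar noise to the values directly. For linear bandits, Hamidi and Bayati (2020) show that Thompson sampling can fail without variance inflation.

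Two ideas in our upper bound come from elsewhere. The $1/n$ schedule and the quadratic correction used to analyze it adapt the *quasi-optimism* of Lee and Oh (2025). The block ensemble is the standard linear sketch of the $\ell_\infty$ norm. The relation $M\approx S/\kappa^2$ is familiar from that problem (Saks and Sun, 2002; Bar-Yossef et al., 2004). Our main task is to show that distortion forces regret for every schedule, including schedules that are not optimistic.

## 3 Algorithms

An *ensemble* is a centered jointly Gaussian family $\Xi=(\Xi^1,\dots,\Xi^M)$ of vectors in $\mathbb R^S$, normalized so that $\max_m\mathbb E\|\Xi^m\|_2^2=1$. Members may be dependent and may have different covariances. A *schedule* is a non-increasing function $\sigma:\{1,2,\dots\}\to[0,\infty)$.

The reward noise is $\sigma_r(n)\zeta$, where $\sigma_r(n)\ge0$ and $\zeta$ is the maximum of $M_r$ independent standard normals. We take $1\le M,M_r\le T$. All these choices may depend on $S,A,H,K$, and conditions on $\sigma(n)$ and $\sigma_r(n)$ are needed only for $n\le T$.

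> **Algorithm 1: Noise Augmented UCRL with a general ensemble.** In episode $k$, set $\tilde V_k^H=0$. For $h=H-1,\dots,0$:
>
> 1. For each pair with $n=N_k(s,a)\ge1$, take copies $\zeta,\Xi$ of the noise and set
> $$\tilde Q^h_k(s,a)=\hat r_k(s,a)+\sigma_r(n)\zeta+\max_{m\le M}\big\langle\hat P_k(s,a)+\sigma(n)\Xi^m,\ \tilde V_k^{h+1}\big\rangle .$$
> 2. For unvisited pairs, set $\tilde Q_k^h(s,a)$ by any rule available to the learner.
> 3. Let $\pi_k^h(s)$ maximize $\tilde Q_k^h(s,\cdot)$. Let $\tilde V_k^h(s)$ be the maximum, clipped to $[0,H-h]$.
>
> Then execute $\pi_k$.

The noise of an episode is independent of the past and of the environment. For each $h$, the copies of $\zeta$ and $\Xi$ at all pairs are mutually independent. Across steps they may be *reused*, as in Pacchiano et al., or drawn *fresh*. The clipping enforces a bound on $\|\tilde V_k^h\|_\infty$ that the original analysis also needs and that a signed kernel does not guarantee.

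In Noise Augmented UCRL the reward noise is sized to the uncertainty in the rewards, and the ensemble is responsible for the dynamics. We use the following weak form of this division.

**Assumption 1 (Reward noise).** $\sigma_r(n)\le c_0H/(L^2\sqrt n)$, where $c_0=10^{-7}$.

The original reward noise, with failure probability $\epsilon\in[1/T,1)$, lies between $\sqrt{L/n}$ and $4\sqrt{L/n}$. It satisfies Assumption 1 when $H\ge4L^{5/2}/c_0$. Theorem 2(c) shows that the assumption is necessary up to logarithms.

### 3.1 Lower Bound

Define
$$w(s)^2=\max_m\operatorname{Var}\Xi^m(s),\qquad \kappa=\Big(\frac1S\sum_s w(s)^2\Big)^{-1/2}.$$
The normalization gives $1\le\sum_sw(s)^2\le\min\{S,M\}$. Hence
$$\max\{1,\sqrt{S/M}\}\le\kappa\le\sqrt S,\tag{1}$$
and $\kappa=\sqrt S$ if the members are identically distributed.

**Theorem 1.** *There is an absolute constant $C_0$ such that the following holds under Assumption 1 whenever $K^{1/8}\ge C_0(SAHL)^2$. Consider Algorithm 1 with any ensemble and with reused or fresh noise.*

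*(a) For every schedule, $\mathcal R\ge cL^{-3/2}\sqrt{\kappa HSAT}$.*

*(b) If $\gamma\le\sqrt n\,\sigma(n)\le2\gamma$ for some $\gamma\ge0$ and all $n$, then $\mathcal R\ge cL^{-3/2}\kappa H\sqrt{SAT}$.*

*(c) If $\sigma(n)\ge S/\sqrt n$ for all $n$, then $\mathcal R\ge cL^{-1}SH\sqrt{SAT}$.*

*These bounds hold even over MDPs with deterministic rewards.*

In our normalization, the schedule in Theorem 1 of Pacchiano et al. is
$$\sigma(n)=4\sqrt{\frac Sn\log\frac{2^{S+2}SAT\sqrt{n+1}}{\epsilon}}.\tag{2}$$
Part (c) applies to it, so a better analysis of that noise level can save only logarithms.

### 3.2 Block Ensembles

Split the states as evenly as possible into $J\le S$ blocks. Give each block $M_0$ members, all independent. A member has independent $\mathcal N(0,1/\lceil S/J\rceil)$ coordinates on its block and is zero elsewhere. Then $M=JM_0$ and $\kappa^2=\lceil S/J\rceil$. The case $J=1$ is the isotropic ensemble.

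**Theorem 2.** *Let $K\ge H^2S^3A$. Run Algorithm 1 with a block ensemble, $M_0,M_r\ge6L$, fresh noise, and $\tilde Q=H$ at unvisited pairs. In (a) and (b), let $\sqrt{L/n}\le\sigma_r(n)\le4\sqrt{L/n}$. Over MDPs with deterministic rewards, $\sigma_r=0$ is also allowed.*

*(a) If $\sigma(n)=\frac{2L}{n}\sqrt{\frac{\kappa K}{SA}}$, then $\mathcal R\le CL^{5/2}\sqrt{\kappa HSAT}$.*

*(b) If $2\kappa\sqrt L\le\sqrt n\,\sigma(n)\le\gamma$ for all $n$, then $\mathcal R\le CL^2\gamma H\sqrt{SAT}$.*

*(c) With $\sigma=0$, some reward noise with $\sigma_r(n)\le2H\sqrt{L/n}$ gives $\mathcal R\le CL^{5/2}\sqrt{HSAT}$.*

Part (b) covers the schedule (2), with $\gamma=\tilde O(S)$. Part (c) is essentially the result of Lee and Oh (2025). Like the UCBVI variant of NARL, it gives up optimism over transition models. We include it only to show that Assumption 1 is needed.

**Corollary 1.** *Let $K$ be as in Theorem 1 and $\lceil6L\rceil\le M\le T$. Suppose that $H\ge4L^{5/2}/c_0$, or restrict to deterministic rewards. Over all versions of Algorithm 1 that satisfy Assumption 1 and have at most $M$ members,*
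$$\inf\mathcal R=\tilde\Theta\big((1+S/M)^{1/4}\sqrt{HSAT}\big).$$
*Over those with identically distributed members, $\inf\mathcal R=\tilde\Theta(S^{3/4}\sqrt{HAT})$.*

*Proof.* The lower bounds follow from Theorem 1(a) and (1). For the upper bounds, use Theorem 2(a) with $M_0=M_r=\lceil6L\rceil$. Take $J=\min\{S,\lfloor M/M_0\rfloor\}$ in the first case and $J=1$ in the second. ∎

The $n^{-1/2}$ rows of Table 1 follow in the same way from part (b) of both theorems.

## 4 Anti-concentration and Distortion

The ensemble adds the bonus $\sigma(n)B(\tilde V^{h+1}_k)$, where $B(v)=\max_m\langle\Xi^m,v\rangle$. A single schedule must serve every value vector, but $B$ treats some very differently from others.

In this section and Appendix A, the hypotheses of Theorem 1 hold, and $\mathcal R$ is the supremum over MDPs with deterministic rewards. Put
$$\beta=\frac1{1600L},\qquad\theta=K^{-1/8},\qquad n_1=\lceil K^{3/4}\rceil,\qquad\nu(n)=\frac{3c_0H}{L^{3/2}\sqrt n}.$$

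**Lemma 1.** *For every ensemble there are distinct states $g,x$ with $w(g)+w(x)\le2/\kappa$. There are also $u\in\{1/4,1/2\}^S$ and $t\ge0$ with*
$$\mathbb P(B(u)\le t)\ge\tfrac12,\qquad\mathbb P(B(u)\ge t+\beta)\ge\tfrac18.$$

**Too much noise.** When the value vector is proportional to $u$, the bonus fluctuates by about $H\sigma(n)$. The agent then plays actions with gaps of this size about $n$ times each.

**Lemma 2.** *Suppose $\mathcal R\le K^{3/4}$. Either let $d=1$, or let $d=\lfloor H/2\rfloor$ and assume $\sigma(n_1)\le\theta$. Let $n$ be an integer with $n_1\le n\le dK/(50SA)$, and put $\Delta=d\beta\min\{\sigma(n),\theta\}/4$. If $\Delta>\nu(n)$, then $\mathcal R\ge\Delta SAn/8$.*

**Too little noise.** When only $g$ and $x$ have value, the bonus is at most about $H\sigma(n)/\kappa$. If this is below the sampling error $H/\sqrt n$, one unlucky run of transitions can make the agent abandon the best action.

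**Lemma 3.** *Suppose $\sigma(n_1)\le\theta$. If $\sigma(n)\le\kappa/(64\sqrt{Ln})$ for an integer $n\in[K^{7/8},K/12]$, then $\mathcal R\ge cHK/\sqrt n$.*

Up to logarithms, every schedule thus pays either $\kappa HSA\sqrt n$ or $HK/\sqrt n$. These are equal at $n=K/(\kappa SA)$, which gives the rate in Theorem 1(a). The proofs must also handle the fact that $B$ is applied to the agent's own value vector. That vector depends on the noise, and rarely tried actions can inflate it.

**Comparison with Dirichlet sampling.** Pacchiano et al. note that a Dirichlet prior gives a better dependence on $S$ but is hard to carry over to deep RL. Corollary 1 quantifies the cost of using count-scaled Gaussian noise instead. For ensembles of logarithmic size, it is a factor $\tilde\Theta(S^{1/4})$ over the minimax rate.

## 5 Conclusion and Future Work

For large $T$, the regret of Noise Augmented UCRL can be lowered from $S^{3/2}H\sqrt{AT}$ to $S^{3/4}\sqrt{HAT}$, and identically distributed Gaussian members can do no better. Further progress requires members that perturb different states, and the gain is then the fourth root of their number.

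We have not optimized the constants or the polynomial threshold on $K$. Our upper bounds use fresh noise at each step, and we do not know whether reused noise attains the same rates. Our lower bound does not cover non-Gaussian noise or schedules that depend on the episode index.

## References

- S. Agrawal and R. Jia. Optimistic posterior sampling for reinforcement learning: worst-case regret bounds. NeurIPS, 2017.
- M. G. Azar, I. Osband and R. Munos. Minimax regret bounds for reinforcement learning. ICML, 2017.
- Z. Bar-Yossef, T. S. Jayram, R. Kumar and D. Sivakumar. An information statistics approach to data stream and communication complexity. JCSS, 2004.
- A. Cassel and A. Rosenberg. Quantile of means: a bonus-free ensemble method for minimax optimal reinforcement learning. arXiv:2606.20107, 2026.
- V. Chernozhukov, D. Chetverikov and K. Kato. Detailed proof of Nazarov's inequality. arXiv:1711.10696, 2017.
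- O. D. Domingues, P. Ménard, E. Kaufmann and M. Valko. Episodic reinforcement learning in finite MDPs: minimax lower bounds revisited. ALT, 2021.
- N. Hamidi and M. Bayati. On frequentist regret of linear Thompson sampling. arXiv preprint, 2020.
- T. Jaksch, R. Ortner and P. Auer. Near-optimal regret bounds for reinforcement learning. JMLR, 2010.
- H. Lee and M. Oh. Minimax optimal reinforcement learning with quasi-optimism. ICLR, 2025.
- A. Pacchiano, P. Ball, J. Parker-Holder, K. Choromanski and S. Roberts. Towards tractable optimism in model-based reinforcement learning. UAI, 2021. arXiv:2006.11911.
- D. Russo. Worst-case regret bounds for exploration via randomized value functions. NeurIPS, 2019.
- M. Saks and X. Sun. Space lower bounds for distance approximation in the data stream model. STOC, 2002.
- D. Tiapkin et al. Optimistic posterior sampling for reinforcement learning with few samples and tight guarantees. NeurIPS, 2022.
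- Z. Xiong, R. Shen, Q. Cui, M. Fazel and S. S. Du. Near-optimal randomized exploration for tabular Markov decision processes. NeurIPS, 2022.

# Appendix

## A Lower Bound

We repeatedly use $\theta\le1/(C_0(SAHL)^2)$, with $C_0$ sufficiently large.

### A.1 Auxiliary Results

**Nazarov's inequality** (Chernozhukov et al., 2017, Theorem 1). If $Y\in\mathbb R^p$ is centered Gaussian and every coordinate has standard deviation at least $\underline\sigma>0$, then for all real $t$ and $\delta>0$,
$$\mathbb P\big(t<\max_iY_i\le t+\delta\big)\le\delta(\sqrt{2\log p}+2)/\underline\sigma.$$

We may suppose that noise is drawn at all pairs, visited or not. This involves at most $TSA(MS+M_r)\le e^L$ scalar Gaussians. Let $\mathcal G$ be the event that each lies within $3\sqrt L$ standard deviations of zero. Then $\mathbb P(\mathcal G^c)\le e^{-3.5L}\le1/K$. On $\mathcal G$, every draw satisfies
$$|\Xi^m(s)|\le3\sqrt L\,w(s),\qquad\|\Xi^m\|_1\le3\sqrt{LS},\qquad|\sigma_r(n)\zeta|\le\nu(n).\tag{3}$$
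The middle bound uses Cauchy–Schwarz and the normalization.

Let $\mathcal Z$ be a set of states that are absorbing under every action, have deterministic rewards, and satisfy $P_0(s)\ge1/(2S)$. Call episode $k$ *settled* if $N_k(s,\pi_k^h(s))\ge n_1$ for all $s\in\mathcal Z$ and all $h$. Put $\epsilon_0=4H\theta\sqrt{LS}$.

**Lemma 4.** *The expected number of unsettled episodes is at most $2S^2An_1$. On $\mathcal G$, in a settled episode, every $s\in\mathcal Z$ satisfies*
$$|\tilde V_k^{H-j}(s)-V_{\pi_k}^{H-j}(s)|\le j\epsilon_0$$
*for $j=1$. If $\sigma(n_1)\le\theta$, this holds for all $j\le H$.*

*Proof.* Whether an episode is settled is determined before its initial state is drawn. An unsettled episode therefore plays a pair of count below $n_1$ with conditional probability at least $1/(2S)$. Such a play occurs in at most $SAn_1$ episodes, which proves the first claim.

At visited pairs in $\mathcal Z$ the empirical model is exact. By (3), the reward noise at a greedy pair is at most $\nu(n_1)\le H\theta$ in absolute value. The dynamics noise is zero at the last step, and has absolute value at most $3H\sqrt{LS}\,\sigma(n_1)$ at other steps. Clipping cannot increase the distance to $V^h_{\pi_k}(s)\in[0,H-h]$. The second claim follows by induction on $j$. ∎

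### A.2 Proof of Lemma 1

The two smallest values of $w^2$ sum to at most $2/\kappa^2$. Cauchy–Schwarz gives the first claim.

Some member has a covariance $\Sigma$ of trace one. For uniformly random $u\in\{1/4,1/2\}^S$ we have $\mathbb E\,u^\top\Sigma u\ge1/64$. We can therefore fix $u$ such that the largest standard deviation $v$ among the variables $X_m=\langle\Xi^m,u\rangle$ is at least $1/8$.

Let $t$ be the larger of $v/2$ and a median of $B(u)$. Then $\mathbb P(B(u)\le t)\ge1/2$. Also $\mathbb P(B(u)\ge t)\ge0.3$, because a standard normal exceeds $1/2$ with probability above $0.3$.

Discard the $X_m$ with standard deviation below $v/(6\sqrt L)$. The probability that any of them reaches $v/2$ is at most $Me^{-4.5L}\le0.05$. So the maximum $Z$ of the remaining variables, which has no atoms, satisfies $\mathbb P(Z>t)\ge0.25$. By Nazarov's inequality,
$$\mathbb P\Big(t<Z\le t+\frac v{200L}\Big)\le\frac{6\sqrt L(\sqrt{2L}+2)}{200L}\le0.105.$$
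Since $v/(200L)\ge\beta$, we obtain $\mathbb P(B(u)\ge t+\beta)\ge0.145$. ∎

### A.3 Proof of Lemma 2

Make every state absorbing, let $P_0$ be uniform, and let $\mathcal Z$ contain all states. With $u$ from Lemma 1, use the deterministic rewards $r(s,1)=u_s$ and $r(s,a)=u_s-\Delta$ for $a\ne1$. These are valid because $\Delta\le H\theta\le1/4$.

Let $U$ count the plays of actions other than 1, so that $\mathbb ER(T)=\Delta\,\mathbb EU$. Since $A-1\ge A/2$, it suffices to rule out
$$\mathbb EU<S(A-1)n/4.\tag{4}$$
Assume (4). Call episode $k$, with initial state $s$, *open* if:

- every pair has been visited;
- $N_k(s,1)\ge n$;
- $N_k(s,a)<n$ for some $a\ne1$.

**Most episodes are open.** We bound the failures of each condition in turn.

Fix a pair $(s,a)$ and let $\tau$ count the episodes with $N_k(s,a)=0$. Changing $r(s,a)$ to 1 does not change the law of $\tau$. In the changed MDP, an expected $\mathbb E\tau/S$ of these episodes start at $s$. All but at most one of them avoid $a$ and lose at least $1/2$. Thus $\mathbb E\tau\le S(2\mathcal R+1)$. Summing over pairs, the first condition fails in at most $S^2A(2K^{3/4}+1)\le K/20$ episodes in expectation.

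In the episodes where the second condition fails, action 1 is played at most $S(n+H)$ times in total. There are therefore at most $(U+S(n+H))/H$ such episodes. By (4) and $SAn\le HK/100$, this has expectation at most $K/20$.

At any time, at most $U/((A-1)n)$ states violate the third condition. The initial state is uniform and independent of the past. By (4), this condition fails in at most $K/4$ episodes in expectation.

The expected number of open episodes is therefore at least $0.65K$.

**Open episodes produce mistakes.** Condition on the past and on the initial state $s$ of an open episode. Choose the smallest $a\neq1$ with $N_k(s,a)<n$. Fix $j\in\{d,\dots,2d-1\}$ and let $h=H-1-j$. Use subscripts $a$ and $1$ for the noise of the two actions at $(s,h)$. By independence and Lemma 1, with probability at least $1/32$,
$$\zeta_a\ge0,\qquad B_a(u)\ge t+\beta,\qquad B_1(u)\le t.\tag{5}$$

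Suppose also that $\mathcal G$ holds and the episode is settled. Lemma 4 gives $\|\tilde V_k^{h+1}-ju\|_\infty\le j(\epsilon_0+\Delta)\le5jH\theta\sqrt{LS}$. By (3), for either action,
$$|B(\tilde V_k^{h+1})-jB(u)|\le15jH\theta LS\le j\beta/4.$$
This bound holds pointwise, so it is unaffected by reuse of the noise across steps. Since $t\ge0$ and $\sigma(N_k(s,a))\ge\sigma(n)\ge\sigma(N_k(s,1))$, the event (5) implies
$$\tilde Q_k^h(s,a)-\tilde Q_k^h(s,1)\ge-\Delta-\nu(n)+j\beta\sigma(n)/2\ge\Delta-\nu(n)>0.$$
Action 1 is then not played at step $h$. Summing over $j$ and $k$, and subtracting the contributions of unsettled episodes and of $\mathcal G^c$,
$$\mathbb EU\ge d\big(0.65K/32-2S^2An_1-1\big)\ge dK/64.$$
But (4) gives $\mathbb EU<dK/200$, a contradiction. ∎

### A.4 Proof of Lemma 3

Take $g,x$ from Lemma 1 and a third state $z$. All states except $x$ are absorbing, and they form $\mathcal Z$. The reward is 1 at $g$ and 0 elsewhere. From $x$, every action leads to $g$ or $z$, each with probability $1/2$. Let $P_0(x)=1/2$, with the remaining mass uniform on $\mathcal Z$. Note that $x$ can be visited only at step 0.

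We first show that, with constant probability, one of the actions 1 and 2 is played fewer than $3n$ times at $x$. We then make that action optimal.

**The agent is nearly greedy at $x$.** Work on $\mathcal G$ in a settled episode. Lemma 4 gives $\tilde V_k^1(g)-\tilde V_k^1(z)\ge H/4$, and $\tilde V_k^1(s)\le H\epsilon_0$ for $s\notin\{g,x\}$. By (3),
$$|B(\tilde V_k^1)|\le3\sqrt LH\big(w(g)+w(x)\big)+3\sqrt{LS}H\epsilon_0\le7\sqrt LH/\kappa.$$
An action with count at least $n$ therefore has total noise at most $H/(8\sqrt n)$ in absolute value. Let $\hat p_a$ be the empirical probability that action $a$ leads from $x$ to $g$. If $a$ and $a'$ both have counts at least $n$, then
$$\hat p_a<\hat p_{a'}-1/\sqrt n\quad\Longrightarrow\quad\pi_k^0(x)\ne a.\tag{6}$$

**One action is abandoned.** Generate the outcomes of each action in advance. Let $Y_a(i)$ be the number of transitions to $g$ among its first $i$ outcomes, minus $i/2$. For such a walk $Y$, Kolmogorov's inequality and Doob's inequality for the reverse martingale $Y(i)/i$ give
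$$\mathbb P\Big(\max_{i\le n}|Y(i)|>\sqrt n\Big)\le\frac14,\qquad\mathbb P\Big(\sup_{i\ge n}\frac{|Y(i)|}i>\frac1{\sqrt n}\Big)\le\frac14.\tag{7}$$
By the central limit theorem, $\mathbb P(Y(n)\le-12\sqrt n)\ge p$ for an absolute constant $p>0$ and all sufficiently large $n$.

Let $\tau$ be the first $k\le K+1$ at which actions 1 and 2 both have counts at least $n$ at $x$. Set $\tau=\infty$ if there is no such $k$. At a finite $\tau$, one of the two actions, $a$, has count exactly $n$. The other, $a'$, has some count $N\ge n$. Let $F$ be the event that $\tau<\infty$, $|Y_a(n)|\le\sqrt n$ and $|Y_{a'}(N)|\le N/\sqrt n$. By (7),
$$\mathbb P(\tau=\infty)+\mathbb P(F)\ge1/2.$$

The event $F$ is determined by the history at time $\tau$. Given that history, the unused outcomes form independent fresh walks $Y'_a$ and $Y'_{a'}$. Consider two events.

- By (7), with probability at least $1/2$, we have $|Y'_{a'}(i)|\le\max\{n,i\}/\sqrt n$ for all $i$. On $F$, this gives $\hat p_{a'}\ge\frac12-\frac2{\sqrt n}$ from time $\tau$ onward.
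- With probability at least $3p/4$, we have $Y'_a(n)\le-12\sqrt n$ and the walk stays within $\sqrt n$ of this value for $n$ more steps. On $F$, this gives $\hat p_a\le\frac12-\frac{10}{3\sqrt n}$ at every count in $[2n,3n]$.

Suppose that $F$, $\mathcal G$ and both events hold. By (6), the count of $a$ can rise from $2n$ to $3n$ only through $n$ unsettled episodes. By Lemma 4 and Markov's inequality, there are that many with probability at most $2S^2An_1/n\le4/C_0$.

On $\{\tau=\infty\}$ one of the counts stays below $n$. So one of the two final counts is below $3n$ with probability at least $3p/16-4/C_0-1/K\ge p/8$. Hence, for some fixed $a_0\in\{1,2\}$, the event $E=\{N_{K+1}(x,a_0)<3n\}$ has probability at least $p/16$.

**Change of measure.** This step is the standard argument from bandit lower bounds. Raise the probability that $a_0$ leads to $g$ to $1/2+\varepsilon$, where $\varepsilon=1/(4\sqrt n)$. Call the new law $\mathbb P'$.

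The event $E$ depends on the outcomes of $a_0$ only through the first $3n$. Their likelihood ratio $\Lambda=d\mathbb P/d\mathbb P'$ satisfies
$$\mathbb E'\Lambda^2=\Big(1+\frac{\varepsilon^2}{1/4-\varepsilon^2}\Big)^{3n}\le\Big(1+\frac1{3n}\Big)^{3n}\le e.$$
Cauchy–Schwarz gives $\mathbb P'(E)\ge(p/16)^2/e$.

At least $K/3$ episodes start at $x$, except with probability $e^{-K/18}$. On $E$, at most $3n\le K/4$ of them use $a_0$, and each of the others plays an action with gap $\varepsilon(H-1)$. Therefore
$$\mathcal R\ge\varepsilon(H-1)\frac K{12}\big(\mathbb P'(E)-e^{-K/18}\big)\ge\frac{cHK}{\sqrt n}.\qquad∎$$

### A.5 Proof of Theorem 1

All three claimed bounds are at most $cSH\sqrt{SAT}$, and $SH\sqrt{SAT}\le K^{3/4}$. We may therefore assume $\mathcal R\le K^{3/4}$.

Suppose first that $\sigma(n_1)>\theta$. Apply Lemma 2 with $d=1$ and $n=n_1$. Here $\Delta=\beta\theta/4$, which exceeds $\nu(n_1)\le3c_0H\theta^3L^{-3/2}$. We obtain $\mathcal R\ge cSAK^{5/8}/L\ge cSH\sqrt{SAT}$, and all three parts follow.

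Now suppose $\sigma(n_1)\le\theta$, and let $d=\lfloor H/2\rfloor\ge H/3$. For integers $n\in[n_1,dK/(50SA)]$, Lemma 2 gives
$$\sigma(n)\ge\frac{\kappa}{128\sqrt{Ln}}\quad\Longrightarrow\quad\mathcal R\ge\frac{cHSA\,n\,\sigma(n)}L.\tag{8}$$
Indeed, $\sigma(n)\le\theta$ by monotonicity, so $\Delta\ge H\sigma(n)/(19200L)$. This exceeds $\nu(n)$ because $\kappa\geq1$ and $1/(19200\cdot128)>3c_0$.

(a) Take $n=\lfloor K/(50\kappa SA)\rfloor$, which lies in the ranges of both Lemma 3 and (8). If $\sigma(n)\le\kappa/(64\sqrt{Ln})$, Lemma 3 gives $\mathcal R\ge cH\sqrt{\kappa SAK}$. Otherwise (8) gives $\mathcal R\ge cL^{-3/2}H\sqrt{\kappa SAK}$. Finally, $H\sqrt K=\sqrt{HT}$.

(b) If $\gamma\le\kappa/(128\sqrt L)$, apply Lemma 3 with $n=\lceil K^{7/8}\rceil$. It gives $\mathcal R\ge cHK^{9/16}\ge c\kappa H\sqrt{SAT}$. Otherwise apply (8) with $n=\lfloor dK/(50SA)\rfloor$. It gives $\mathcal R\ge c\gamma H\sqrt{SAT}/L$, which suffices.

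(c) Apply (8) with $n=\lfloor dK/(50SA)\rfloor$ and $\sigma(n)\ge S/\sqrt n$. ∎

## B Optimism

Appendices B and C prove Theorem 2. Let $\alpha=\sqrt{SA/K}$. Set $\eta=\sqrt\kappa\,\alpha$ in part (a), $\eta=0$ in part (b), and $\eta=\alpha$ in part (c). The condition on $K$ gives $\alpha,\eta\le1/4$. Define
$$b(n)=\min\Big\{\sqrt{\frac Ln},\ \frac L{\eta n}\Big\},$$
where $L/0=\infty$. In (a) and (b) we have $\sigma(n)\ge2\kappa b(n)$. In (c) we choose $\sigma_r(n)=\sqrt{L/n}+Hb(n)$.

The ensemble's bonus is proportional to the agent's own value vector, which may be small. We therefore need a multiplicative form of quasi-optimism. Let $\mu_h=\|V_*^h\|_\infty$. Stationarity and nonnegative rewards give $\mu_h\ge\mu_{h+1}$. Define
$$\phi_h(v)=(1-2\eta)v+\eta v^2/\mu_h\quad(0\le v\le\mu_h),\qquad W^h(s)=\phi_h(V_*^h(s)).$$
A ratio with $\mu_h=0$ in the denominator is read as zero. The map $\phi_h$ is increasing and 1-Lipschitz, and $(1-2\eta)v\le\phi_h(v)\le v$. Also $\phi_h\le\phi_{h+1}$ on $[0,\mu_{h+1}]$.

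For a fixed pair, write $Pf=\langle P(s,a),f\rangle$, and likewise $\hat Pf$. Let $\mathbb V_h(s,a)$ be the variance of $V_*^{h+1}$ under $P(s,a)$. The variance of $W^{h+1}$ is at most $\mathbb V_h$.

### B.1 Concentration

Fix $f$ with values in $[0,\mu]$, a number $\lambda\in(0,1]$, a sample size $n$ and a sign. The Chernoff bound, with $e^y\le1+y+y^2$ for $y\le1$, shows that with probability at least $1-e^{-L}$,
$$\pm(\hat P-P)f\le\frac\lambda\mu\operatorname{Var}f+\frac{\mu L}{\lambda n}.$$
Combine this with Hoeffding's inequality and take a union bound over at most $SAT(1+3H+S)\le2S^2AHT$ events. Except with probability $0.2/K$, the following hold for all pairs, steps, states $s'$ and $1\le n\le T$:
$$|\hat r-r|\le\sqrt{L/n},\qquad(P-\hat P)W^{h+1}\le\frac{\eta\mathbb V_h}{\mu_{h+1}}+\mu_{h+1}b(n),\tag{9}$$
$$(\hat P-P)W^{h+1}\le\frac{\alpha\mathbb V_h}H+\frac{HL}{\alpha n},\qquad\hat P(s')-P(s')\le\frac{P(s')}H+\frac{HL}n.\tag{10}$$

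Let $Z$ be the maximum of between $6L$ and $T$ independent standard normals, and let $\Phi$ be their distribution function. Then $\mathbb P(Z<1)\le\Phi(1)^{6L}\le e^{-L}$ and $\mathbb P(Z>2\sqrt L)\le Te^{-2L}\le e^{-L}$.

The noise is fresh, so we may condition on $\tilde V_k^{h+1}$. The best member of a block then contributes $Z/\kappa$ times the Euclidean norm of $\tilde V_k^{h+1}$ on that block. That norm is at most $\kappa H$. There are at most $TSA(J+1)$ maxima in total, including those for rewards. Except with probability $0.4/T$, every draw therefore satisfies
$$1\le\zeta\le2\sqrt L,\qquad\|\tilde V_k^{h+1}\|_\infty/\kappa\le B(\tilde V_k^{h+1})\le2\sqrt LH.\tag{11}$$
Let $\mathcal E$ be the event that (9)–(11) hold. Then $\mathbb P(\mathcal E^c)\le1/K$.

### B.2 Approximate Optimism

**Lemma 5.** *On $\mathcal E$, $\tilde V_k^h\ge W^h$ for all $k$ and $h$, and all $\tilde Q_k^h$ are nonnegative.*

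*Proof.* We use backward induction, starting from $\tilde V_k^H=W^H=0$. The hypothesis at $h+1$ gives $\|\tilde V_k^{h+1}\|_\infty\ge\mu_{h+1}/2$. By (11), in each of the three parts, the total noise at a visited pair is at least $|\hat r-r|+\mu_{h+1}b(n)$. This includes the case of deterministic rewards with $\sigma_r=0$. Using (9),
$$\begin{aligned}\tilde Q_k^h(s,a)&\ge r+\hat PW^{h+1}+\mu_{h+1}b(n)\\&\ge r+PW^{h+1}-\eta\mathbb V_h/\mu_{h+1}\\&=r+\phi_{h+1}(PV_*^{h+1})\ \ge\ \phi_h(r+PV_*^{h+1}).\end{aligned}$$
The equality holds because $\phi_{h+1}$ is quadratic. The last inequality uses $\phi_{h+1}\ge\phi_h$ and the Lipschitz bound. The same lower bound holds at unvisited pairs, where $\tilde Q=H$. Now maximize over $a$. Clipping preserves the inequality because $W^h\le H-h$. ∎

## C Estimation Error

We use the $(1+1/H)$ recursion of Azar et al. (2017). Work on $\mathcal E$, fix $k$, and put
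$$D^h=\tilde V_k^h-W^h,\qquad F^h=\tilde V_k^h-V^h_{\pi_k}+2\eta H.$$
We have $V^h_{\pi_k}\le V_*^h\le W^h+2\eta H$. Together with Lemma 5, this gives
$$0\le D^h\le F^h\le2H,\qquad D^h\le H,\qquad V_*^h-V^h_{\pi_k}\le F^h.$$

Let $a=\pi_k^h(s)$ and $n=N_k(s,a)$. If $n\ge1$, the second bound in (10) gives
$$(\hat P-P)D^{h+1}\le PF^{h+1}/H+SH^2L/n.$$
Also $\tilde V_k^h(s)\le\tilde Q_k^h(s,a)$, since the latter is nonnegative. Writing $\tilde V_k^{h+1}=W^{h+1}+D^{h+1}$ and applying (9)–(11), we obtain
$$F^h(s)\le(1+1/H)PF^{h+1}+\alpha\mathbb V_h(s,a)/H+q(n).\tag{12}$$
Here $q(n)=2H$ for $0\le n<H$, where (12) is trivial. For $n\ge H$,
$$q(n)=\sqrt{\frac Ln}+2\sqrt L\big(\sigma_r(n)+H\sigma(n)\big)+\frac{HL}{\alpha n}+\frac{SH^2L}n.$$

**The variance terms.** Since $0\le PV_*^{h+1}\le V_*^h(s)\le H$,
$$\mathbb V_h(s,a)\le P\big[(V_*^{h+1})^2\big]-V_*^h(s)^2+2H\big(V_*^h(s)-PV_*^{h+1}\big).$$
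This telescopes in expectation along any policy, so $\mathbb E_\pi\sum_h\mathbb V_h(s_h,a_h)\le2H^2$.

Unroll (12), using $F^H=2\eta H$ and $(1+1/H)^H\le e$. All terms on the right are nonnegative, and $\mathcal E^c$ contributes at most $H$ to the expected regret. Writing $(s_h^k,a_h^k)$ for the pairs played,
$$\mathbb ER(T)\le H+e\Big(2\eta HK+2\alpha HK+\mathbb E\sum_{k,h}q\big(N_k(s_h^k,a_h^k)\big)\Big).$$

**The count terms.** Each pair is visited at most $2H$ times with $N_k<H$, and these visits contribute at most $4H^2SA$. Write $\sum'$ for the sum over the remaining visits. If the $i$-th visit to a pair is among them, then $i\le N_k+H\le2N_k$. Hence
$$\sum\nolimits'\frac1{N_k}\le2SAL,\qquad\sum\nolimits'\frac1{\sqrt{N_k}}\le3\sqrt{SAT}.\tag{13}$$
The condition on $K$ gives $H^2S^2A\le H\sqrt{SAK}$. Substituting the value of $\alpha$,
$$\mathbb ER(T)\le C\Big(\eta HK+L^2H\sqrt{SAK}+\sqrt L\ \mathbb E\sum\nolimits'\big(\sigma_r(N_k)+H\sigma(N_k)\big)\Big).$$

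**Proof of Theorem 2.** By (13), reward noise of order $\sqrt{L/n}$ contributes at most $CL\sqrt{SAT}$, which the second term absorbs.

(a) Here $\sigma(n)=2\kappa L/(\eta n)$, so the dynamics noise contributes at most $CL^{5/2}\kappa HSA/\eta$. Both $\eta HK$ and $\kappa HSA/\eta$ equal $\sqrt{\kappa HSAT}$.

(b) Here $\eta=0$ and $\gamma\ge1$. The dynamics noise contributes at most $C\sqrt L\,\gamma H\sqrt{SAT}$.

(c) Here $\eta HK=\sqrt{HSAT}$. The additional reward noise $Hb(n)\le HL/(\alpha n)$ contributes at most $CL^{5/2}\sqrt{HSAT}$. ∎
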